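# ON THE TRAJECTORIES OF A POTENTIAL REDUCTION ALGORITHM FOR CONVEX PROGRAMMING AND ITS ITERATES FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study the primal potential reduction vector field, with parameter $q$, for minimizing a linear function over a convex set with a $\nu$-self-concordant barrier. The optimal value is known, and the optimal set is nonempty and bounded. For $q>\nu$, every trajectory has the same accumulation points as the central path. If the gradient of the barrier is definable in an o-minimal structure, as in semidefinite programming, every trajectory converges with a limiting tangent, which we determine on both sides of an explicit threshold for $q$. When the optimal set is not a point, the threshold for almost every starting point is $\kappa(1+1/\theta)$, where $\kappa$ and $\theta$ are exponents of the central path. Strict complementarity is not needed. Monteiro's threshold $2|N|$ for linear programming is the case $\kappa=|N|$, $\theta=1$.

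For linear programming we also extend his convergence theorem and threshold to the iterates, provided the steps are bounded away from zero and are at most a fixed fraction of an explicit sharp bound. With exact line search in $n$ variables, the iterates can converge to the relative boundary of the optimal face whenever $n\ge5$ and $q\ge\max\{n,22\}$. They can fail to converge when $q=n+\sqrt n$ and $n$ is large.

## 1. Introduction

The continuous trajectories of interior point algorithms for linear programming were studied by Bayer and Lagarias [4], Megiddo and Shub [13], and Adler and Monteiro [1]. Monteiro [14] treated the potential reduction (PR) algorithm of Gonzaga [6]. He proved that all its trajectories converge to the analytic center of the optimal face, and that their direction of approach changes at $q=2|N|$, where $N$ indexes the variables vanishing on that face. Below this value they are tangent to the central path. Above it, if the face is not a point, most are tangent to the face. Tütüncü [22] obtained a primal-dual counterpart, also for linear programming.

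Outside linear programming, even the central path is more complicated. In semidefinite programming it converges [7, 8], at rate $O(\mu)$ under strict complementarity [11]. Without that condition its limit need not be the analytic center [8], and its rate can be a very small power of $\mu$ (see [3]). Alvarez, Bolte and Brahic [2] study general Hessian gradient flows, but for objectives that are smooth up to the boundary, which excludes the potential function.

Our first goal is to remove polyhedrality from the theorem of [14]. Theorem 4.1 does so for every self-concordant barrier with a definable gradient. Under the standing assumptions of §2.2, it has the following consequences.

* For a semidefinite program with a unique solution, all trajectories share one direction of approach, with or without strict complementarity.
* For a strictly complementary semidefinite program, the only threshold is twice the rank of the limiting dual slack matrix. The diagonal case recovers the trichotomy of [14].
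* In general the threshold can be exponential in $\nu$. There can also be several thresholds, even when the solution is unique.

Our second goal is to pass from trajectories to iterates in linear programming. Theorems 5.1 and 5.2 do so under the step rule (5.1), and §6 shows that exact line search, as in the procedure stated in [14], does not suffice. Here we use the local potential functions of Tsuchiya [19] and adapt the estimate behind the two-thirds theorem of Tsuchiya and Muramatsu [21] for affine scaling. These tools were applied to projective scaling in [15]. Our counterexamples follow the symmetric zigzags found for affine scaling in [9, 12, 18, 20].

Section 2 contains the assumptions and the facts we need about the central path. Sections 3 and 4 treat the limits and the directions of the trajectories. Section 5 treats the iterates, and §6 gives the counterexamples. Two arguments from dynamical systems are deferred to §7.

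## 2. The problem and some preliminary results

### 2.1. Facts about barriers and definable functions

Let $S_I$ be an open convex subset of a Euclidean space $E$, containing no line, and let $S_F$ be its closure. Let $F$ be a $\nu$-self-concordant barrier on $S_I$, with gradient $g$ and Hessian $H$. Write $\|h\|_x^2=h^TH(x)h$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following facts [16, Chapter 4].

**(B1)** If $\|h\|_x<1$, then $x+h\in S_I$.

**(B2)** We have $\|g(x)\|_x^*\le\sqrt\nu$, and $g(x)^T(y-x)\le\nu$ for $y\in S_F$. If also $g(x)^T(y-x)\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu$.

**(B3)** Suppose $f-F$ is affine and $\lambda=\|\nabla f(x)\|_x^*<1$. Then $f$ has a minimizer $y$, with $\|y-x\|_x\le\lambda/(1-\lambda)$ and $f(x)-f(y)\le-\lambda-\ln(1-\lambda)$.

**(B4)** If $r=\|y-x\|_x<1$, then $\|g(y)-g(x)-H(x)(y-x)\|_x^*\le r^2/(1-r)$.

We call $F$ *tame* if $g$ is definable in an o-minimal expansion of the real field [5]. This holds if $g$ is semialgebraic, as for the usual barriers of linear, second-order cone, semidefinite and hyperbolic programming. It also holds for the usual barriers of the exponential and power cones.

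**(O1)** A definable real function $f(\beta)$ is eventually $C^1$ and monotone. If $f>0$, then $\ln f(\beta)/\ln\beta$ has a limit in $[-\infty,\infty]$. (Apply the first statement to $\beta f'/f$.)

**(O2)** A semialgebraic vector function that is not eventually zero has the form $\beta^{-r}(h+O(\beta^{-\epsilon}))$, with $h\ne0$ and $\epsilon>0$.

**(O3)** If $R$ is definable and $C^1$ on $(0,1)\times(0,\infty)$, then every positive solution of $\beta'=R(\alpha,\beta)$ on $(0,1)$ is definable in an o-minimal expansion of the given structure. This is Speissegger's theorem [17], applied after the substitution $\beta\mapsto\beta-1/\beta$.

### 2.2. Problem description

Consider
$$\text{(P)}\qquad r^*=\min\{c^Tx;\ x\in S_F\},$$
and put $\ell(x)=c^Tx-r^*$.

**ASSUMPTION 2.1.** *The vector $c$ is nonzero, and the optimal set $S_O$ is nonempty and bounded.*

The sublevel sets of $\ell$ in $S_F$ are then bounded, and the central path $\xi(\beta)=\operatorname{argmin}(F+\beta\ell)$ exists for all $\beta>0$. It satisfies $g(\xi(\beta))=-\beta c$. Let $T$ be the subspace parallel to the affine hull of $S_O$, and put
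$$G(\beta)=H(\xi(\beta))^{-1},\qquad \kappa(\beta)=\beta\,\ell(\xi(\beta)),\qquad\bar\kappa=\sup_{\beta>0}\kappa(\beta).$$

The potential function is $\Pi_q=q\ln\ell+F$. The *PR trajectory* through $x^0\in S_I$ solves
$$\dot x=\Phi_q(x)\equiv-H(x)^{-1}\Big(\frac{q\,c}{\ell(x)}+g(x)\Big),\qquad x(0)=x^0.\tag{2.1}$$
For a linear program, restricted to its affine hull, this is the field of [14] multiplied by $q/\ell>0$. The trajectories are therefore the same curves.

**ASSUMPTION 2.2.** *Either $q>\nu$, or $S_F$ is bounded and $q>\bar\kappa$.*

Both assumptions hold throughout. For bounded $S_F$ the bound $\bar\kappa$ cannot be lowered. Indeed, $\kappa(\beta)\to0$ as $\beta\to0$, so each $q\in(0,\bar\kappa)$ equals some $\kappa(\beta)$, and then $\Phi_q(\xi(\beta))=0$.

### 2.3. Preliminary results

**LEMMA 2.1.** *We have $\bar\kappa\le\nu$ and $\liminf_{\beta\to\infty}\kappa(\beta)\ge1$. The functions $\xi$ and $G$ are bounded on $[\beta_1,\infty)$ for every $\beta_1>0$.*

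PROOF. For $y\in S_O$,
$$g(\xi)^T(y-\xi)=\kappa(\beta),\tag{2.2}$$
so $\bar\kappa\le\nu$ by (B2). By (B1),
$$\|c\|_x^*\le\ell(x)\qquad(x\in S_I).\tag{2.3}$$
Hence, for $\beta\ge\beta_1$, the unit ellipsoid at $\xi(\beta)$ lies in the bounded set $\{x\in S_F;\ \ell(x)\le2\nu/\beta_1\}$. This bounds $\xi$ and $G$.

By (2.3), $\|g(\xi)\|_\xi^*\le\kappa(\beta)$. If $\liminf\kappa(\beta)<1$, then (B3) with $f=F$ bounds $F(\xi(\beta))$ above along a sequence $\beta\to\infty$. This is impossible, because $\xi(\beta)$ is bounded and approaches the boundary. □

If $F$ is tame, (O1) shows that the following limits exist as $\beta\to\infty$:
$$x^*=\lim\xi(\beta),\qquad\kappa=\lim\kappa(\beta),\qquad G_\infty=\lim G(\beta),\qquad\theta=-\lim\frac{\ln\|\xi(\beta)-x^*\|}{\ln\beta}.$$
We have $x^*\in S_O$ and $1\le\kappa\le\nu$. Since $\|c\|\|\xi-x^*\|\ge\kappa(\beta)/\beta$, we also have $0\le\theta\le1$.

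**LEMMA 2.2.** *Let $F$ be tame. Then $\operatorname{range}G_\infty=T$, the point $x^*$ lies in the relative interior of $S_O$, and $F(\xi(\beta))/\ln\beta\to\kappa$.*

PROOF. Let $U$ be the closed unit ball. By (B1), $x^*+G_\infty^{1/2}U\subseteq S_F$. This set is symmetric about a minimizer, so it lies in $S_O$. By (2.2) and (B2),
$$S_O\subseteq x^*+(\nu+2\sqrt\nu)G_\infty^{1/2}U.$$
These inclusions give the first two claims. The function $\min(F+\beta\ell)=F(\xi)+\kappa(\beta)$ has derivative $\ell(\xi)=\kappa(\beta)/\beta$, which gives the third. □

## 3. Limiting behavior of the PR trajectories

We first integrate (2.1) in the Legendre coordinates of [4]. The result extends [14, Proposition 3.4]. Write $g^0=g(x^0)$.

**PROPOSITION 3.1.** *The solution of (2.1) exists for all $t\ge0$, and*
$$g(x(t))=e^{-t}g^0-\beta(t)c,\qquad\text{where}\quad\dot\beta=\frac q{\ell(x)}-\beta,\quad\beta(0)=0.\tag{3.1}$$

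PROOF. By (B2) and (2.3), $\|\dot x\|_x\le q+\sqrt\nu$, and the derivatives of $F(x(t))$ and $\ln\ell(x(t))$ are bounded. On a finite time interval the solution thus stays in a compact subset of $S_I$. Finally, (2.1) says that $\frac d{dt}g(x)=-g(x)-qc/\ell(x)$, which integrates to (3.1). □

The next theorem does not require tameness.

**THEOREM 3.1.** *There is $\epsilon>0$ such that $\beta(t)\ge e^{\epsilon t}$ for large $t$. With $\beta=\beta(t)$,*
$$x(t)=\xi(\beta)+e^{-t}G(\beta)g^0+O\big(e^{-2t}\|G(\beta)g^0\|\big),\tag{3.2}$$
$$\dot\beta/\beta=(1+O(e^{-t}))\,q/\kappa(\beta)-1.\tag{3.3}$$
*In particular, $x(t)$ as $t\to\infty$ and $\xi(\beta)$ as $\beta\to\infty$ have the same accumulation points.*

PROOF. *Step 1.* We show that $\beta(t)=\int_0^te^{s-t}q/\ell(x(s))\,ds$ is bounded away from zero for $t\ge1$. This is clear if $S_F$ is bounded. If $q>\nu$, take $y\in S_O$. By (3.1) and (B2),
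$$\beta\ell(x)=g(x)^T(y-x)+e^{-t}(g^0)^T(x-y)\le\nu+e^{-t}\big(\nu+(g^0)^T(x^0-y)\big).$$
Thus $\dot\beta>0$ for large $t$.

*Step 2.* The point $x(t)$ minimizes $F+\beta\ell-e^{-t}(g^0)^Tx$. The gradient of this function at $\xi=\xi(\beta)$ has dual norm $\lambda=e^{-t}\|g^0\|_\xi^*$, which is $O(e^{-t})$ by Step 1 and Lemma 2.1. Facts (B3) and (B4) give
$$\|x-\xi\|_\xi=O(\lambda),\qquad\|x-\xi-e^{-t}Gg^0\|_\xi=O(\lambda^2).$$
Since $G$ is bounded and $\lambda^2\le e^{-2t}\|g^0\|\|Gg^0\|$, we obtain (3.2).

*Step 3.* By (2.3), $|\ell(x)-\ell(\xi)|\le\ell(\xi)\|x-\xi\|_\xi$. Together with (3.1), this gives (3.3). As $q>\bar\kappa$, the function $\beta(t)$ grows exponentially. The last claim follows from (3.2) and the continuity of $\beta(t)$. □

The remainder in (3.2) is small relative to $e^{-t}G(\beta)g^0$, however fast that vector decays. This is what allows us to treat every starting point in the next section.

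## 4. The direction of approach of the PR trajectories

In this section $F$ is tame. For $h\ne0$ define, as $\beta\to\infty$,
$$v=\lim\frac{\xi(\beta)-x^*}{\|\xi(\beta)-x^*\|},\qquad w(h)=\lim\frac{G(\beta)h}{\|G(\beta)h\|},\qquad\omega(h)=-\lim\frac{\ln\|G(\beta)h\|}{\ln\beta}.$$
These limits exist by (O1), and $\omega(h)\in[0,\infty]$. Put $\omega(0)=\infty$. The *threshold* of $x^0$ is
$$\tau(x^0)=\begin{cases}\kappa\Big(1+\dfrac1{\theta-\omega(g^0)}\Big)&\text{if }\omega(g^0)<\theta,\\[2mm]\infty&\text{otherwise.}\end{cases}$$
None of these quantities depends on $q$.

**LEMMA 4.1.** *We have $x(t)\to x^*$, and there is a unit vector $u$ such that*
$$\frac{x(t)-x^*}{\|x(t)-x^*\|}\to u,\qquad\frac{\dot x(t)}{\|\dot x(t)\|}\to-u.$$

PROOF. Convergence follows from Theorem 3.1. For $0<\alpha<1$ and $\beta>0$, the function $F-(\alpha g^0-\beta c)^Tx$ is a convex combination of $F-(g^0)^Tx$ and $F+\beta c^Tx/(1-\alpha)$. Both have compact sublevel sets, so it has a minimizer
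$$Y(\alpha,\beta)=g^{-1}(\alpha g^0-\beta c).$$
The map $Y$ is definable and $C^1$. In the variable $\alpha=e^{-t}$, (3.1) reads
$$x=Y(\alpha,\beta),\qquad\frac{d\beta}{d\alpha}=\frac1\alpha\Big(\beta-\frac q{\ell(Y(\alpha,\beta))}\Big).$$
By (O3), the trajectory is definable in an o-minimal structure. It is not stationary, so $\dot x\neq0$, and by (O1) its unit tangent has a limit $-u$. The first limit follows from $x(t)-x^*=-\int_t^\infty\dot x$. □

We can now prove the main result.

**THEOREM 4.1.** *Let $F$ be tame, and let Assumptions 2.1 and 2.2 hold. Every PR trajectory converges to $x^*$ with a limiting unit tangent $-u$. Moreover:*

(1) *If $q<\tau(x^0)$, then $u=v$.*

(2) *If $q>\tau(x^0)$, then $u=w(g^0)$.*

(3) *Suppose that $q=\tau(x^0)$ and $g$ is semialgebraic. Put $\omega=\omega(g^0)$ and $a=q/\kappa-1$. The limits*
$$\beta_0=\lim e^{-at}\beta(t),\qquad\hat v=\lim\beta^\theta(\xi(\beta)-x^*),\qquad\hat w=\lim\beta^\omega G(\beta)g^0$$
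*exist and are nonzero. If the vector $\beta_0^{-\theta}\hat v+\beta_0^{-\omega}\hat w$ is nonzero, as it is when $w(g^0)\ne-v$, then $u$ is a positive multiple of it.*

PROOF. Let $a=q/\kappa-1>0$ and $\omega=\omega(g^0)$. By (3.3), $\beta(t)=e^{(a+o(1))t}$. By (3.2),
$$x(t)-x^*=A_1(t)(v+o(1))+A_2(t)(w(g^0)+o(1)),$$
where $A_1=\|\xi(\beta)-x^*\|$ and $A_2=e^{-t}\|G(\beta)g^0\|$. The second term is absent if $g^0=0$. We have
$$t^{-1}\ln A_1\to-a\theta,\qquad t^{-1}\ln A_2\to-1-a\omega.$$
The inequality $q<\tau(x^0)$ is equivalent to $a\theta<1+a\omega$, and $q>\tau(x^0)$ to the reverse strict inequality. This proves (1) and (2).

In case (3), (O2) gives $\hat v$, $\hat w$ and $\kappa(\beta)=\kappa+O(\beta^{-\epsilon})$. By (3.3), $\dot\beta/\beta-a$ decays exponentially, so $\beta_0$ exists and is positive. Since $a\theta=1+a\omega$, (3.2) yields
$$e^{a\theta t}(x(t)-x^*)\to\beta_0^{-\theta}\hat v+\beta_0^{-\omega}\hat w.\qquad\square$$

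**COROLLARY 4.1.** (a) *The function $\tau$ takes at most $\dim E-1$ finite values.*

(b) *Let $T\ne\{0\}$. Outside the null set $\{x^0;\ g^0\perp T\}$,*
$$\tau(x^0)=\kappa(1+1/\theta),\qquad w(g^0)=G_\infty g^0/\|G_\infty g^0\|\in T,$$
*where $1/0=\infty$. Every unit vector of $T$ equals $w(g^0)$ for some such $x^0$.*

PROOF. (a) The sets $\{h;\ \omega(h)\ge s\}$ are nested subspaces, so $\omega$ takes at most $\dim E$ values on $E\setminus\{0\}$. The coordinates of $\xi$ are bounded and eventually monotone, so $G(\beta)c=-\xi'(\beta)$ is absolutely integrable at infinity. Hence $\omega(c)\ge1\ge\theta$, and this value gives no finite threshold.

(b) By Lemma 2.2, $G_\infty g^0\ne0$ exactly when $g^0\not\perp T$, and then $\omega(g^0)=0$. The map $g$ is a diffeomorphism onto an open set containing $-c$, and $G_\infty c=0$. The remaining claims follow. □

We next specialize to semidefinite programming. Here $S_I$ consists of the positive definite $n\times n$ matrices in an affine space parallel to $E$, and $F=-\ln\det$, $\nu=n$. Let $Z(\beta)=\xi(\beta)^{-1}/\beta$ be the central dual slack. If a strictly complementary optimal pair exists, then by [11, Theorem 3.5],
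$$\xi(\beta)=x^*+O(1/\beta),\qquad Z(\beta)=Z^*+O(1/\beta),\tag{4.1}$$
where $x^*Z^*=0$ and $x^*+Z^*\succ0$.

**COROLLARY 4.2.** *Consider a semidefinite program satisfying Assumptions 2.1 and 2.2.*

(a) *If the solution is unique, then $u=v$ for all $x^0$.*

(b) *Under strict complementarity, $v\notin T$. We have $\tau(x^0)=2\operatorname{rank}Z^*$ if $(x^0)^{-1}\not\perp T$, and $\tau(x^0)=\infty$ otherwise. At $q=\tau(x^0)$ we have $u\notin T$ and $u\ne v$.*

PROOF. Let $Q$ be the orthogonal projector onto $\ker x^*$. Since $x^*$ is relatively interior to $S_O$, we have $T=\{h\in E;\ hQ=0\}$. Hence $\operatorname{dist}(h,T)=O(\|hQ\|)$ on $E$.

Suppose $g^0\perp T$, and put $\Delta=G(\beta)g^0$ and $\epsilon=\|\xi-x^*\|$. As $\|\Delta\|_\xi=\|\xi^{-1/2}\Delta\xi^{-1/2}\|$ and $\|Q\xi Q\|\le\epsilon$, we have
$$\|\Delta Q\|=O(\epsilon^{1/2}\|\Delta\|_\xi),\qquad\|\Delta\|_\xi^2=\langle g^0,\Delta\rangle=O(\|\Delta Q\|).$$
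Thus $\|\Delta Q\|=O(\epsilon)$, and $\Delta=h+O(\epsilon)$ with $h\in T$. If $T=\{0\}$, it follows that $\omega(g^0)\ge\theta$. This proves (a).

In case (b), $hZ^*=0$, so (4.1) gives
$$\xi^{-1}h\xi^{-1}=\beta^2(Z-Z^*)h(Z-Z^*)=O(\|h\|).$$
Therefore
$$0=\langle g^0,h\rangle=\langle\xi^{-1}h\xi^{-1},\Delta\rangle=\|h\|_\xi^2+O(\epsilon\|h\|).$$
Hence $h=O(\epsilon)$, and again $\tau(x^0)=\infty$.

From (4.1) and $\ell(\xi)\sim\kappa/\beta$ we get $\theta=1$ and $\langle c,v\rangle>0$, so $v\notin T$. Exactly $\operatorname{rank}Z^*$ eigenvalues of $\xi$ have order $1/\beta$, and the others have positive limits. By Lemma 2.2, $\kappa=\operatorname{rank}Z^*$. Now apply Corollary 4.1(b) and Theorem 4.1(3). □

Diagonal matrices give the trichotomy of [14, Theorem 4.4]. The case $q=n$ with bounded $S_F$ is included, because (2.2) then gives $\bar\kappa=\sup_\beta\,(n-\sum_jx_j^*/\xi_j)<n$. The next two examples show behavior that linear programs cannot have.

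**EXAMPLE 4.1.** We use the familiar chain of squares. Minimize $y_r$ subject to $s^2\le1$ and $y_{i-1}^2\le y_i$ for $1\le i\le r$. This is a semidefinite program with $2\times2$ blocks, and
$$F=-\ln(1-s^2)-\sum_i\ln(y_i-y_{i-1}^2)$$
has parameter $r+1$. The substitution $y_i\mapsto\lambda^{2^{i-r}}y_i$ multiplies $\ell$ by $\lambda$ and subtracts $(2-2^{1-r})\ln\lambda$ from $F$. So $y_i(\beta)=\beta^{-2^{i-r}}y_i(1)$ on the central path, where $s=y_0=0$ by symmetry and $y_1>0$. Thus $\kappa=2-2^{1-r}$ and $\theta=2^{1-r}$. Every starting point with $s\ne0$ has threshold $2^r+1-2^{1-r}$.

**EXAMPLE 4.2.** Take distinct rationals $p_1,\dots,p_r\in(2,3)$, and minimize $s$ subject to $|y_i|^{p_i}\le s$. The solution is unique. The barrier
$$F=-\sum_i\big[\ln s+\ln(s^{2/p_i}-y_i^2)\big]$$
has parameter $4r$ [16, §4.3.5]. On the central path $y=0$ and $s=\kappa/\beta$, with $\kappa=\sum(1+2/p_i)$. There $G$ is diagonal, with entries $s^2/\kappa$ and $s^{2/p_i}/2$. Hence $\theta=1$, and a starting point whose only nonzero $y$-coordinate is $y_i$ has threshold
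$$\kappa\big(1+p_i/(p_i-2)\big)>4r.$$
These are $r=\dim E-1$ distinct thresholds, so Corollary 4.1(a) is sharp.

## 5. Limiting behavior of the iterates for linear programming

Consider now $\min\{c^Tx;\ Ax=b,\ x\ge0\}$ under the assumptions of [14]. The matrix $A$ has full row rank, the set $S_I$ of positive feasible points is nonempty, and $S_O$ is nonempty and bounded. Also $r^*=0$, and $\ell=c^Tx>0$ on $S_I$. Either $q>n$, or $q=n$ and $S_F$ is bounded. Products and quotients of vectors are componentwise, $X=\operatorname{diag}(x)$, and $P_{AX}$ projects onto $\ker AX$.

Let $(B,N)$ be the optimal partition. Let $x^*$ be the center of the primal optimal face, and $z^*$ the slack at the center of the dual optimal face. We recall the following from [14, §§2–3].

* We have $0<|N|<q$, $z_B^*=0$ and $\ell=(z^*)^Tx$.
* We have $(x_B^*)^{-1}\in\operatorname{range}A_B^T$ and $A_N(z_N^*)^{-1}\in\operatorname{range}A_B$.
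* The field $\Phi_q$ has no zero (Lemma 2.2 there).
* The sets $\{x\in S_I;\ \ell\ge\epsilon,\ \Pi_q\le M\}$ with $\epsilon>0$ are compact (Lemma 2.6 there).

Put $a=q/|N|-1$, $\bar p=(|N|z_N^*)^{-1}$, and
$$\mu=z^*x/\ell,\qquad d=P_{AX}(\mathbf 1-q\mu),\qquad\chi=\max\{0,-d_1,\dots,-d_n\}.$$
Then $\mu\ge0$, $\mathbf 1^T\mu=1$, $\Phi_q(x)=xd$ and $\|d\|\le\sqrt n+q$. For fixed $\underline t>0$ and $0<\sigma<1$, we study all sequences satisfying
$$x^{k+1}=x^k+t_k\Phi_q(x^k),\qquad\underline t\le t_k\le\frac{2\sigma}{1+3\chi(x^k)}.\tag{5.1}$$

Write $x^+=x(\mathbf 1+td)$ for one step. The rule implies
$$1+td_j\ge\tfrac13,\qquad t(1+\chi)\le2\sigma(1-t\chi).\tag{5.2}$$
We use the elementary inequality
$$-\ln(1+z)\le-z+\frac{z^2}{2(1-\lambda)}\qquad(z\ge-\lambda,\ \ 0\le\lambda<1).\tag{5.3}$$
Since $\ell^+/\ell=1+t\mu^Td$, (5.2) and (5.3) give
$$\Pi_q(x^+)\le\Pi_q(x)-(1-\sigma)t\|d\|^2.\tag{5.4}$$

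**REMARK 5.1.** For $q\ge n+\sqrt n$, the vector $r=x^*/x$ satisfies $d^T(r-\mathbf 1)=\mathbf 1^Tr+q-n\ge\|r-\mathbf 1\|$, so $\|d\|\ge1$. The longest step in (5.1) then lowers $\Pi_q$ by at least $\sigma(1-\sigma)/2$. It thus keeps the constant decrease on which the polynomial bound of [6] rests.

For $J\supseteq N$ with complement $I$, let $L_J=\{h_J;\ Ah=0\}$. Let $P_J$ and $P_I$ project onto $X_J^{-1}L_J$ and $\ker A_IX_I$, respectively. Put
$$\epsilon_J=\max_{j\in J}x_j\big/\min_{i\in I}x_i,$$
with $\epsilon_J=0$ if $I=\varnothing$. The next estimate is of a standard kind (compare [19]).

**LEMMA 5.1.** *We have $d=\hat d+O(\epsilon_J)$, where $\hat d_J=P_J(\mathbf 1-q\mu_J)$ and $\hat d_I=P_I\mathbf 1$.*

PROOF. Fix a linear map $K$ on $L_J$ with $A_Jh+A_IKh=0$. Then $\ker AX$ is the image of $\operatorname{range}P_J\oplus\operatorname{range}P_I$ under
$$(h_J,h_I)\mapsto(h_J,\ h_I+X_I^{-1}KX_Jh_J).\tag{5.5}$$
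This map differs from the identity by $O(\epsilon_J)$. Hence the two orthogonal projectors differ by $O(\epsilon_J)$. □

Let $\psi(z)=z-1-\ln z\ge0$, and define
$$V_J=\sum_{j\in J}\ln\frac\ell{x_j},\qquad V=\sum_{j\in N}\psi(|N|\mu_j),\qquad W=\sum_{j\in B}\psi(x_j/x_j^*).$$
Note that $V-V_N$ is constant.

**LEMMA 5.2.** *There are constants $\delta,C>0$ with the following property. Let $\ell(x)$ be sufficiently small, let $J\supseteq N$, and let $b\in\operatorname{range}A_I$. Then, for every step (5.1):*

(a) *If $J\ne N$, then $V_J^+\le V_J-\delta+C\epsilon_J$.*

(b) *If $J=N$, then $\ell^+/\ell\le1-at+C\epsilon_N$, and*
$$V^+\le V-\delta\min\{1,V\}+C\epsilon_N,\qquad W^+\le W-\delta\min\{1,W\}+C\epsilon_N.$$

PROOF. *Step 1.* Define $\hat\chi$ from $\hat d$ as $\chi$ was defined from $d$, and put $\hat t=\min\{t,2\sigma/(1+3\hat\chi)\}$. Then $\hat t=t+O(\epsilon_J)$, the number $\hat t$ is bounded away from zero, and (5.2) holds for $\hat t,\hat d,\hat\chi$. All factors inside the logarithms are at least $1/3$. Replacing $td$ by $\hat t\hat d$ therefore changes the increments of $V_J$ and $\sum_I\ln x_i$ by $O(\epsilon_J)$.

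*Step 2.* Since $b\in\operatorname{range}A_I$, both $x_J$ and $x_J^*$ lie in $L_J$. In particular, $P_J\mathbf 1=\mathbf 1$. Put
$$f=P_J\mu_J-\mathbf 1/|J|,\qquad a_J=q/|J|-1\ge0,\qquad s=\frac{\hat tq}{1-\hat ta_J}.$$
Then $\mathbf 1^Tf=0$ and $\hat d_J=-a_J\mathbf 1-qf$. Consequently $\hat\chi\ge a_J+q\max f\ge a_J$, and
$$\mathbf 1+\hat t\hat d_J=(1-\hat ta_J)(\mathbf 1-sf),\qquad1+\hat t\mu^T\hat d=(1-\hat ta_J)(1-s\|f\|^2).$$
The last identity gives the bound on $\ell^+/\ell$. By (5.2),
$$\frac s{2|J|(1-s\max f)}=\frac{\hat t(1+a_J)}{2\big(1-\hat t(a_J+q\max f)\big)}\le\frac{\hat t(1+\hat\chi)}{2(1-\hat t\hat\chi)}\le\sigma.$$
Hence (5.3) and $s\ge\hat tq$ yield
$$\begin{aligned}V_J^+-V_J&=|J|\ln(1-s\|f\|^2)-\sum_{j\in J}\ln(1-sf_j)+O(\epsilon_J)\\&\le-(1-\sigma)|J|\,\hat tq\,\|f\|^2+O(\epsilon_J).\end{aligned}\tag{5.6}$$

*Step 3.* Let $J\ne N$. The vector $r=x_J^*/x_J$ is nonnegative and nonzero, and it lies in $\operatorname{range}P_J$. Since $r^T\mu_J=0$, we have $r^Tf=-\mathbf 1^Tr/|J|$. So $\|f\|\ge1/|J|$, and (5.6) proves (a).

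*Step 4.* Let $J=N$. Put $r=(|N|\mu_N)^{-1}=\ell\bar p/x_N$, which lies in $\operatorname{range}P_N$. Since $\sum1/r_j=|N|$,
$$S\equiv\sum(r_j-1)=\sum\frac{(r_j-1)^2}{r_j},\qquad V=\sum\ln r_j\le S.$$
Also $(r-\mathbf 1)^Tf=-S/|N|$ and $\|r-\mathbf 1\|^2\le S\max r\le S(S+|N|)$. Therefore
$$\|f\|^2\ge\frac S{|N|^2(S+|N|)}\ge\frac V{|N|^2(V+|N|)}.$$
With (5.6), this proves the bound on $V^+$.

*Step 5.* For the bound on $W^+$ we may assume $B\ne\varnothing$, so that $\ell=O(\epsilon_N)$. Since $(x_B^*)^{-1}\in\operatorname{range}A_B^T$ and $A_B(x_B-x_B^*)=O(\ell)$,
$$W=\sum_{j\in B}\ln(x_j^*/x_j)+O(\ell).$$
As $\mathbf 1^T\hat d_B=\|\hat d_B\|^2$, (5.2) and (5.3) give
$$W^+-W\le-(1-\sigma)\hat t\|\hat d_B\|^2+O(\epsilon_N).$$
The polytope $\{y\ge0;\ A_By=A_Bx_B\}$ contains a point $x_B^*+O(\ell)$. Its logarithmic barrier has Newton decrement $\|\hat d_B\|$ at $x_B$. If $\|\hat d_B\|\le1/2$, then (B3) gives $W\le\|\hat d_B\|^2+O(\ell)$. In all cases, $\|\hat d_B\|^2\ge\min\{1/4,W\}-O(\ell)$. □

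The dual estimate of [14] has slack $z^E(x)=(\ell/q)(\mathbf 1-d)/x$.

**THEOREM 5.1.** *Every sequence (5.1) satisfies*
$$x^k\to x^*,\qquad x_N^k/\ell(x^k)\to\bar p,\qquad d_N(x^k)\to-a\mathbf 1,\qquad z^E(x^k)\to z^*.$$
*All four errors are $O(\lambda^k)$ for some $\lambda<1$.*

PROOF. *Step 1: $\ell(x^k)\to0$.* Otherwise, by (5.4), infinitely many iterates lie in a compact subset of $S_I$. On that set $\|d\|$ is bounded away from zero and $\Pi_q$ is bounded below, which contradicts (5.4). In particular, the iterates are bounded.

*Step 2: $x_B^k$ is bounded away from zero.* There is $C_1>0$ with $|W^+-W|\le C_1$. Put $\eta=\min\{1,\delta/(2C_1)\}$ and
$$\Psi=\max_{J\supseteq N}\{V_J+M|J|^2\}+\eta W,$$
where $M>0$ is large and $e^M\ge\max_N1/z_j^*$. Let $J$ attain the maximum at $x^+=x^{k+1}$. Comparing $J$ with the sets obtained by adding or removing one index gives
$$x_i^+\ge\ell^+e^{M(2|J|+1)}\quad(i\notin J),\qquad x_j^+\le\ell^+e^{M(2|J|-1)}\quad(j\in J).$$
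For $j\in N$ the second inequality follows instead from $x_j^+\le\ell^+/z_j^*$.

A step changes each coordinate by a factor bounded above and away from zero. Hence $\epsilon_J(x^k)\le C_2e^{-2M}$, with $C_2$ independent of $M$. Fix $M$ so that $2CC_2e^{-2M}\le\eta\delta$. Also, $\operatorname{dist}(b,\operatorname{range}A_I)\le\|A_Jx_J^+\|\to0$. There are finitely many sets $I$, so $b\in\operatorname{range}A_I$ for large $k$, and Lemma 5.2 applies at $x^k$. There are three cases.

* If $J\ne N$, then $\Psi^+\le\Psi-\delta+C\epsilon_J+\eta C_1\le\Psi$.
* If $J=N$ and $\max\{V,W\}\ge1$, then $\Psi^+\le\Psi-\eta\delta+2C\epsilon_N\le\Psi$.
* If $J=N$ and $V,W<1$, then $\Psi^+$ is at most a constant.

Thus $\Psi$ is bounded above. Since $V_N$ is bounded below, $W$ is bounded above, which proves the claim.

*Step 3.* Now $\epsilon_N=O(\ell)$. By Lemma 5.2(b), $\ell(x^k)$ tends to zero geometrically. The errors $C\epsilon_N$ are then summable, so $V$ and $W$ are bounded. The same recursions now show that both tend to zero geometrically. This gives the first two limits. Lemma 5.1 gives the third, and the formula for $z^E$ gives the fourth. □

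The direction of approach of the iterates has the same threshold as that of the trajectories.

**THEOREM 5.2.** *For every sequence (5.1), the limit $u=\lim(x^k-x^*)/\|x^k-x^*\|$ exists, and the normalized steps converge to $-u$. Moreover:*

(1) *If $q<2|N|$ or $T=\{0\}$, then $u=v$.*

(2) *If $q=2|N|$, then $u$ is a positive multiple of a vector in $v+T$. In particular, $u\notin T$.*

(3) *If $q>2|N|$, then $u=v$ or $u\in T$. Suppose also that $T\ne\{0\}$ and that the longest step in (5.1) is always taken. Then, for all but finitely many $\sigma$, we have $u\in T$ for almost every $x^0$.*

PROOF. For $h\in\ker A$, let $\pi h\in T$ minimize $\|(h-\pi h)_B/x_B^*\|$. Then $h-\pi h=\Lambda h_N$ for a linear map $\Lambda$ on $L_N$. Put $\bar v=\Lambda\bar p$. This is $-d^*/|N|$ in the notation of [14, Theorem 4.4], so it is a positive multiple of $v$.

For $h\in T$, the definition of $d$ gives $\sum_Bh_j(d_j-1)/x_j=0$. Also $\sum_Bh_j/x_j^*=0$. Near $x^*$, Lemma 5.1 gives $d_B=O(\|x-x^*\|)$, because $P_B\mathbf 1$ vanishes at $x_B^*$. Expanding the first identity about $x_B^*$ therefore yields
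$$\pi\Phi_q(x)=-\pi(x-x^*)+O(\|x-x^*\|^2).\tag{5.7}$$

Put $\ell_k=\ell(x^k)$ and $y_k=\pi(x^k-x^*)/\ell_k$. By Theorem 5.1 and (5.7),
$$x^k-x^*=\ell_k(y_k+\bar v+o(1)),\qquad\Phi_q(x^k)=-\ell_k\big(y_k+a\bar v+o(1+\|y_k\|)\big).\tag{5.8}$$
Furthermore, $\ell_{k+1}/\ell_k=1-at_k+O(\lambda^k)$ and $t_k(1+3a)\le2\sigma+o(1)$. Hence, for large $k$,
$$y_{k+1}=m_ky_k+O\big(\lambda^k(1+\|y_k\|)\big),\qquad m_k=\frac{1-t_k}{1-at_k}.$$

If $T=\{0\}$, then $y_k=0$. If $a<1$, then $1-m_k\ge\underline t(1-a)$ and $1+m_k\ge2(1-\sigma)-o(1)$, so $y_k\to0$. If $a=1$, then $m_k=1$ and $y_k$ converges. By (5.8), this proves (1) and (2).

If $a>1$, then $m_k\ge1+\underline t(a-1)$ from some index $k_0$ on. Put $M_k=\prod_{k_0\le i<k}m_i$ and $\tilde y_k=y_k/M_k$. Then
$$\|\tilde y_{k+1}-\tilde y_k\|=O\big(\lambda^k(M_k^{-1}+\|\tilde y_k\|)\big),$$
so $\tilde y_k$ converges to some $\tilde y\in T$. If $\tilde y\ne0$, then (5.8) gives $u=\tilde y/\|\tilde y\|$. If $\tilde y=0$, summing the increments shows that $Y_k=\sup_{i\ge k}\|\tilde y_i\|$ satisfies $Y_k=O(\lambda^k(M_k^{-1}+Y_k))$. Hence $y_k=O(\lambda^k)$ and $u=v$.

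The almost-everywhere statement is proved in §7. □

## 6. Longer steps and exact line search

We first show that the bound in (5.1) is sharp for Theorem 5.2. The endpoint $\sigma=1$ is not settled here.

**PROPOSITION 6.1.** *Let $q>n\ge3$ and $\sigma>1$. There is a linear program with a strictly feasible sequence obeying (5.1) that has no limiting direction of approach.*

PROOF. Minimize $x_1+x_2$ subject to $x_3=\dots=x_n=1$ and $x\ge0$. Write $x_{1,2}=\ell(1\pm y)/2$, so that $d_{1,2}=1-q(1\pm y)/2$. A step gives
$$\ell^+=\ell\big(1+t-tq(1+y^2)/2\big),\qquad\ell^+y^+=\ell y(1+t-tq).$$
For $t=4/(q(3+y^2)-4)$ we get $y^+=-y$. As $y\to0$, we have $t(1+3\chi)/2\to1$. So for small $y\ne0$ this constant step is strictly feasible and obeys (5.1). The iterates approach $x^*$ along two alternating rays. □

We turn to exact line search, which minimizes
$$\phi(t)=q\ln(1+t\mu^Td)-\sum_j\ln(1+td_j)$$
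over the feasible steps. Put $\tilde d=d/(\mathbf 1+td)$. At a stationary point,
$$\phi''=\|\tilde d\|^2-(\mathbf 1^T\tilde d)^2/q.$$
This is positive if $q\ge n$ and $d$ is not a multiple of $\mathbf 1$. In that case a strictly feasible stationary point is the unique minimizer, and it depends analytically on $(\mu,d)$.

**THEOREM 6.1.** *Let $n\ge5$ and $q\ge\max\{n,22\}$. For the problem*
$$\min\{x_1+x_2;\ x_1-x_2=x_3-x_4,\ \mathbf 1^Tx=1,\ x\ge0\},$$
*there is a starting point from which the iterates with exact line search converge to a point on the relative boundary of $S_O$.*

PROOF. *Step 1.* The iteration preserves the set $x_5=\dots=x_n$. It also commutes with the simultaneous exchange $x_1\leftrightarrow x_2$, $x_3\leftrightarrow x_4$. On that set use the coordinates
$$(x_1,x_2,x_3,x_4)=\eta\,(\alpha+1,\ \alpha-1,\ \gamma+1,\ \gamma-1).$$
After the first row of $AX$ is divided by $\eta$, the rows stay independent at $\eta=0$. So $\mu$ and $d$ extend analytically to $\eta=0$. There, with $\Sigma=\alpha^2+\gamma^2+2$, we have $d_j=0$ for $j\ge5$ and
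$$(d_1,\dots,d_4)=\mathbf 1-\frac q{2\alpha}(\alpha+1,\alpha-1,0,0)+\frac q\Sigma(\alpha+1,\,1-\alpha,\,-\gamma-1,\,\gamma-1).$$

*Step 2.* For $1<s<3$ choose
$$\alpha^2=s,\qquad\gamma^2=1+\frac{(s-1)(3-s)}{s+1},$$
so that $\Sigma=8s/(s+1)$. Put $b_1=2q/\Sigma-1$ and $b_2=q(\gamma^2+1)/\Sigma-1$. Then $0<b_1<b_2$. By Step 1, a step $t$ sends $(\alpha+1,\alpha-1,\gamma+1,\gamma-1)$ to
$$(1-tb_1)\,(\alpha+z,\ \alpha-z,\ \gamma+z,\ \gamma-z),\qquad z=\frac{1-tb_2}{1-tb_1}.$$
At $t^*=2/(b_1+b_2)$ we have $z=-1$. So the vector is exchanged and multiplied by $\rho=(b_2-b_1)/(b_2+b_1)\in(0,1)$.

Up to a constant,
$$\phi(t)=(q-4)\ln(1-tb_1)-\ln(\alpha^2-z^2)-\ln(\gamma^2-z^2).$$
The condition $\phi'(t^*)=0$ is $(q-4)b_1=8(b_1+b_2)/((s-1)(3-s))$, that is,
$$q-4=\frac{16}{(s-1)(3-s)}+\frac{4q}{q(s+1)-4s}.$$
At $s=2$ the right side is less than $18\le q-4$, and it tends to infinity as $s\to3$. Fix a root $s\in(2,3)$.

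*Step 3.* One iteration followed by the exchange now defines an analytic map near $(\alpha,\gamma,0)$ that fixes this point. It multiplies $\eta$ by a function whose value there is $\rho$. By Lemma 7.1 below, some orbit with $\eta>0$ converges to the fixed point. The corresponding iterates converge to a point with $x_1=\dots=x_4=0$, whereas $x_3>0$ on the relative interior of $S_O$. □

**THEOREM 6.2.** *Let $q=n+\sqrt n$. For all sufficiently large $n$, there is a linear program satisfying the assumptions of §5 for which the iterates with exact line search fail to converge from a nonempty open subset of $S_I$.*

PROOF. Minimize $\ell$ over the nonnegative points with
$$x_1=x_2=1+y,\qquad x_3=x_4=1-y,\qquad x_5=\dots=x_n=\ell.$$
Here $|N|=n-4$. In the coordinates $(\ell,y)$,
$$\Pi_q=a|N|\ln\ell-2\ln(1-y^2),\qquad\Phi_q=(-a\ell,-h(y)),\qquad h(y)=\frac{y(1-y^2)}{1+y^2}.$$
The step from $y>0$ to $-z<0$ has $t=(y+z)/h(y)$. It is stationary for $\phi$ exactly when
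$$4z\,[h(y)-a(y+z)]=a^2|N|(1-z^2).$$
As $n\to\infty$, we have $a\to0$ and $a^2|N|\to1$. The limiting equation $4zh(y)=1-z^2$ has the solution $y=z=1/\sqrt3$, where $dz/dy=1/4$ and $t=4$.

By the implicit function theorem, for large $n$ the map $y\mapsto z$ has an attracting fixed point near $1/\sqrt3$. The nearby steps are strictly feasible, since $at<1$. For all $y^0$ near this fixed point and all $\ell^0>0$, the sign of $y^k$ alternates while $|y^k|$ has a positive limit. □

## 7. Appendix

The following lemma uses Irwin's approach to the stable manifold theorem [10].

**LEMMA 7.1.** *Let $\Gamma$ be analytic near its fixed point $0\in\mathbf R^m$. Suppose that a coordinate $\eta$ satisfies $\eta\circ\Gamma=R\eta$, with $R$ continuous and $0<R(0)<1$. Then every neighborhood of $0$ contains an orbit with $\eta>0$ that converges to $0$.*

PROOF. Choose $r\in(R(0),1)$ that is not the modulus of an eigenvalue of $D\Gamma(0)$. Split $\mathbf R^m=E_1\oplus E_2$ according to the eigenvalues of modulus below and above $r$. In the Banach space of sequences with $\sup r^{-k}\|\zeta_k\|<\infty$, consider the equations $\zeta_{k+1}=\Gamma(\zeta_k)$, with the $E_1$-component of $\zeta_0$ prescribed to be $h$.

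Their linearization at zero is invertible: one sums forward on $E_1$ and backward on $E_2$. For small $h$, the implicit function theorem gives a small solution with $\zeta_0=h+o(\|h\|)$. The functional $\eta$ is a left eigenvector with eigenvalue $R(0)<r$, so it does not vanish on $E_1$. We can therefore arrange $\eta(\zeta_0)>0$, and then $\eta(\zeta_k)>0$ for all $k$. □

COMPLETION OF THE PROOF OF THEOREM 5.2(3). Use the coordinates $(y,\ell,p)$ defined by
$$x=x^*+\ell\,(y+\Lambda p),\qquad y\in T,\quad p\in L_N,\quad(z_N^*)^Tp=1.$$
If $u\notin T$, we have shown that the iterates converge in these coordinates to $\zeta^*=(0,0,\bar p)$.

By (5.5) with $J=N$, the subspace $\ker AX$ extends analytically across $\ell=0$ near $\zeta^*$. So do $\mu$ and $d$. A step $t$ is given by
$$\ell^+=\ell(1+t\mu^Td),\qquad p^+=\frac{p(\mathbf 1+td_N)}{1+t\mu^Td},\qquad y^+=\frac{y+t\,\pi\Phi_q(x)/\ell}{1+t\mu^Td}.$$
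By (5.7), this map is analytic and fixes $\zeta^*$ for every $t$ near $t^*=2\sigma/(1+3a)$. Its derivative $D$ at $\zeta^*$, for $t=t^*$, has the eigenvalue $(1-t^*)/(1-at^*)>1$ on $T$. The step $2\sigma/(1+3\chi)$ is Lipschitz, and the derivative of the map with respect to $t$ vanishes at $\zeta^*$. Hence the actual iteration differs from its linearization by a map whose Lipschitz constant tends to zero near $\zeta^*$.

Split the space into the spectral subspace $E^u\ne\{0\}$ of $D$ for moduli above one and its spectral complement, and use adapted norms. Suppose two distinct points near $\zeta^*$ have a difference whose $E^u$-component is at least as large as its other component. Then the same holds for their images, and the $E^u$-component grows by a fixed factor above one. So the two orbits cannot both stay in a small closed ball about $\zeta^*$. The closed set $\mathcal Z$ of points whose orbits stay in this ball thus meets each translate of $E^u$ at most once. By Fubini's theorem, $\mathcal Z$ is null.

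Every starting point with $u\notin T$ has an iterate in $\mathcal Z$. It remains to show that preimages of null sets are null. On each of the sets $\{\chi=0\}$ and $\{\chi=-d_j\}$, the iteration is $x\mapsto x+\sigma\Theta(x)$, with $\Theta$ rational and independent of $\sigma$. Choose a point in each such set that is nonempty. At that point, $\det(I+\sigma D\Theta)$ is a polynomial in $\sigma$ with constant term one. Except for finitely many $\sigma$, each of these Jacobian determinants is therefore a nonzero rational function of $x$. Each piece is then a local diffeomorphism outside a null set, which proves the claim. □
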